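# Equilibrium and Enforcement: When penalties can rule out infeasible solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized solutions of a generalized game are limits of equilibria under growing penalties, and they may violate the constraints. We determine when this can be prevented in finite games with at least two players, mixed strategies and expected penalties. For a shared constraint, some penalty makes every solution of every game feasible if and only if the set of feasible mixed profiles has Euler characteristic one. The penalty is player-specific and depends on finitely many messages sent by the players. A $4\times4$ example shows that neither feature can be dropped. If the Euler characteristic differs from one, every game has an infeasible solution under every penalty. If it vanishes on each component, and only then, some game with payoff-relevant messages has no feasible solution under any penalty. The last two statements extend to individual constraints under which no player can break joint feasibility without breaking her own constraint. We apply the results to channel allocation.

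## 1 Introduction

Generalized games, in which the choices open to a player depend on those of the others, go back to Debreu [Deb52] and Rosen [Ros65]. Their classical theory needs nonempty-valued constraint correspondences or a convex coupled constraint. Topological existence results under other hypotheses are given in [BS25, JK25], and [BK23] replaces individual constraints by the shared constraint that they induce. Penalty methods dispense with feasibility during the computation, but they may end at infeasible points [FK10].

Reulke, Touati and El-Azouzi [RTE26] turn these limits into a solution concept. Each player pays $\rho\psi_i$, where $\psi_i$ is positive exactly when her constraint is violated, and a *$\psi$-penalized solution* is a limit of equilibria as $\rho\to\infty$. They ask whether infeasible profiles can be credible, how the solutions depend on $\psi$, and how to treat discrete strategy sets. Behind these questions lies a basic one: is an infeasible solution the result of a badly chosen penalty, or is it forced by the constraints?

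In this paper, we answer this question for shared constraints in finite games with mixed strategies. Let $\chi(S)$ be the Euler characteristic of the set of mixed profiles that are feasible almost surely.

- If $\chi(S)\ne1$, infeasible solutions are forced, whatever the utilities and the penalty (Theorem 1).
- If $\chi(S)=1$, one penalty eliminates them for all utilities at once (Theorem 2, our main result). It is player-specific and uses messages, which affect the penalty only when the constraint is violated.
- Every game has a feasible solution under every penalty if some component of the feasible set has nonzero Euler characteristic. Otherwise a single game, with payoff-relevant messages, has none under any penalty (Theorem 3).

Theorems 1 and 3 also hold for a class of individual constraints that we call accountable. We use the index theory of equilibria, in particular ideas from [DR03, GW05]. The obstacle in Theorem 2 is that payoffs at feasible profiles cannot be changed, so information can travel between players only through forbidden profiles.

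Section 2 gives the model and Section 3 the results. Section 4 treats channel allocation, and Section 5 compares the results with common penalties and with earlier work on the index. Notation and the standard facts (F1)–(F5) are collected in the Appendix.

## 2 Model and Concept

There are $N\ge2$ players. Player $i$ has a finite nonempty set $X_i$ of *actions*. These sets are pairwise disjoint, $V$ is their union, $X$ is their product, and $n=|X|$. The constraint of player $i$ is a correspondence $C_i:X_{-i}\to\mathcal P(X_i)$, which may take empty values. We put
$$S_i=\{x\in X\mid x_i\in C_i(x_{-i})\},\qquad S=\bigcap_iS_i,\qquad H=X\setminus S .$$
The constraints are *shared* if $S_i=S$ for all $i$. They are *accountable* if $x\in S$ and $v\in C_i(x_{-i})$ imply $(v,x_{-i})\in S$. Shared constraints are accountable.

A *game* over these constraints consists of finite nonempty sets $M_i$ of *messages* and utilities $u_i:\mathcal A\to\mathbb R$, where $\mathcal A_i=X_i\times M_i$ and $\mathcal A=\prod_i\mathcal A_i$. A message is any decision that the constraints ignore. It may be cheap talk, or it may matter for the utilities, like a transmission power. If every $M_i$ is a singleton, the game has no messages.

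We write $\Sigma=\prod_i\Delta(\mathcal A_i)$ and $\Delta=\prod_i\Delta(X_i)$. A profile $\sigma\in\Sigma$ induces action probabilities $\mu\in\Delta$, with $\mu(x)=\prod_j\mu(x_j)$ and $\mu(x_{-i})=\prod_{j\ne i}\mu(x_j)$. For $T\subseteq X$, let $p_T(\sigma)$ be the probability that $x\notin T$. The *violation probability* is $p=p_S$, and $\sigma$ is *feasible* if $p(\sigma)=0$.

### 2.1 $\psi$-penalized solutions

A *penalty* is a family of functions $\psi_i:\mathcal A\to\mathbb R_{\ge0}$ such that
$$\psi_i(x,m)=0\iff x\in S_i. \tag{1}$$
Utilities and penalties are extended to $\Sigma$ by expectation. Then $\psi_i$ is continuous, affine in $\sigma_i$, and zero exactly when the constraint of player $i$ holds almost surely. This is the mixed-strategy form of the requirements in [RTE26]. Let $G_\rho$ be the game with payoffs $u_i-\rho\psi_i$, and fix any positive sequence $\rho_r\to\infty$.

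**Definition 1** ([RTE26]). A *$\psi$-penalized solution* is an accumulation point of a sequence $(\sigma^r)$ in which $\sigma^r$ is a Nash equilibrium of $G_{\rho_r}$.

**Definition 2.** A penalty $\psi$ *enforces* the constraints if, for all utilities, every $\psi$-penalized solution is feasible. The constraints are *enforceable* if some penalty, on some finite message sets, enforces them.

Dividing the payoffs by $\rho_r$ shows that every solution is an equilibrium of the game $-\psi$. For $u=0$, every such equilibrium is a solution. Hence $\psi$ enforces the constraints if and only if $-\psi$ has no infeasible equilibrium. This property survives the addition of messages that $\psi$ ignores, so an enforcing penalty can be attached to any game over the constraints.

### 2.2 Euler characteristic of a constraint

A *box* is a set $B\subseteq V$ that meets every $X_i$. We write $B_i=B\cap X_i$ and $\dim B=|B|-N$. It is a *box of* $T\subseteq X$ if $\prod_iB_i\subseteq T$. The set $K(T)=\{\mu\in\Delta\mid p_T(\mu)=0\}$ is the union of the faces $\Delta_B=\prod_i\Delta(B_i)$ over the boxes of $T$. Its Euler characteristic is therefore
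$$\chi(T)=\sum_{B\text{ box of }T}(-1)^{\dim B}.$$
The *components* of $S$ are its connected components when profiles that differ in one action are adjacent. Every box of $S$ lies in one component.

## 3 Main Results

Section 3.1 shows that $\chi(S)=1$ is necessary for enforcement, and Section 3.2 that it is sufficient for shared constraints. Section 3.3 shows that messages are needed. Section 3.4 determines when at least one solution is feasible.

### 3.1 Infeasible solutions that no penalty removes

In this subsection the constraints are accountable and $T$ is a union of components of $S$. Let $0<c\le1\le C$. We call functions $\psi_i:\mathcal A\to[0,C]$ *admissible* for $T$ if

- $\psi_i(x,m)=0$ for $x\in T$, and
- $\psi_i(x,m)\ge c$ whenever $x\notin T$ and $(v,x_{-i})\in T$ for some $v\in X_i$.

By accountability, every penalty with positive values in $[c,C]$ is admissible. So is the indicator of $x\notin T$, and admissible families form a convex set. We put
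$$\delta=\delta(c,C)=\Big(\frac{c}{2nC}\Big)^N,\qquad \|u\|=\max_{i,a}|u_i(a)| .$$
The constant $\delta$ does not depend on the message sets.

**Lemma 1.** *Let $\psi$ be admissible for $T$, and let $\sigma$ be an equilibrium of $u-\rho\psi$ with $p_T(\sigma)\le\delta$. Then*
$$p_T(\sigma)^{1-1/N}\le\frac{4n\|u\|}{c\rho}. \tag{2}$$

*Proof.* Write $s=p_T(\sigma)$ and assume $s>0$. Let $x$ be a most likely profile outside $T$, so that $s/n\le\mu(x)\le s$. Some player $i$ has $0<\mu(x_i)\le s^{1/N}<1/n$. She has a more likely action $v$. The profile $(v,x_{-i})$ is more likely than $x$, so it lies in $T$. Thus $\psi_i(x,\cdot)\ge c$.

Every pure strategy with action $x_i$ therefore has expected penalty at least $c\,\mu(x)/\mu(x_i)\ge c\,s^{1-1/N}/n$. On the other hand, $\psi_i(\sigma)\le Cs\le c\,s^{1-1/N}/(2n)$. One of these pure strategies is used, so it earns the equilibrium payoff. Hence $\rho\,c\,s^{1-1/N}/(2n)\le2\|u\|$. ∎

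The next lemma adapts the identification of index and Euler characteristic in [DR03].

**Lemma 2.** *Let $\psi$ be admissible for $T$ and let $\rho>4n\|u\|/(c\,\delta^{1-1/N})$. Then no equilibrium of $u-\rho\psi$ has $p_T=\delta$, and the equilibria with $p_T<\delta$ have total index $\chi(T)$.*

*Proof.* Deform $u$ linearly to $0$ and each $\psi_i$ linearly to the indicator of $x\notin T$. By Lemma 1, no game along this homotopy has an equilibrium with $p_T=\delta$. At its end all players have the payoff $-\rho p_T$, and the equilibria with $p_T<\delta$ form the set $K=\{\sigma\mid p_T(\sigma)=0\}$. Rescaling the payoffs does not change their index, so we may compute it with $f=\Pi(\sigma-\eta\nabla p_T(\sigma))$ for small $\eta>0$.

For small $\varepsilon\in(0,\delta)$, the set $W=\{p_T\le\varepsilon\}$ is a neighborhood of $K$ that deformation retracts onto $K$, by (F4). By (F5), $f$ maps $W$ into itself and is homotopic to the identity of $W$. By (F2), the index of $K$ is the Euler characteristic of $W$, which is that of $K$. Finally, $\sigma\mapsto\mu$ is a homotopy equivalence from $K$ to $K(T)$, since all messages can be moved linearly to fixed ones. ∎

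**Theorem 1.** *Let the constraints be accountable with $\chi(S)\ne1$. Then every game has, under every penalty $\psi$, an infeasible $\psi$-penalized solution.*

*Proof.* The indices of all equilibria sum to one. By Lemma 2 with $T=S$, the game $G_\rho$ has an equilibrium with $p>\delta$ for every large $\rho$. An accumulation point of such equilibria has $p\ge\delta$. ∎

### 3.2 Enforcing a shared constraint

**Theorem 2.** *A shared constraint is enforceable if and only if $\chi(S)=1$.*

Necessity is Theorem 1. For sufficiency, we first let the penalty depend on the mixed profile. This allows us to push all infeasible equilibria into the interior of $\Delta$, where they cancel. We then replace this dependence by messages.

*Proof.* Let $\chi(S)=1$. For $v\in X_i$, put
$$H_v=\{x\in H\mid x_i=v\},\qquad p_v=\sum_{x\in H_v}\mu(x_{-i}).$$
Thus $p_v$ is the violation probability when player $i$ chooses $v$. If a penalty $\psi$ has its positive values in $[c,C]$, then every infeasible equilibrium of $-\psi$ satisfies
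$$p>\delta(c,C)\qquad\text{and}\qquad p_v\ge cp/C\quad\text{for all }v\in V. \tag{3}$$
The first inequality is Lemma 1 with $u=0$. The second holds because the action $v$ costs at most $Cp_v$, while the equilibrium costs at least $cp$.

*Step 1. Reduction to a connected set of forbidden profiles.* Regard $H$ as a hypergraph on $V$, each forbidden profile being an edge with $N$ vertices. Let $I$ be the sum of $(-1)^{|W|}$ over the sets $W\subseteq V$ that contain no edge. Those that meet every $X_i$ are the boxes of $S$, and they contribute $(-1)^N\chi(S)$. The subsets of $V$ that miss some $X_i$ contain no edge, and they contribute $-(-1)^N$. Hence
$$I=(-1)^N(\chi(S)-1)=0.$$
Since $I$ is multiplicative over the connected components of the hypergraph, it vanishes for some component $V'$.

If $V'$ is an isolated vertex $v$, then $p_v=0$ always, and by (3) every penalty is enforcing. Otherwise $V'$ meets every $X_i$. By the same identity, the constraint restricted to the actions in $V'$ has Euler characteristic one. Suppose that $\psi'$ enforces it, and extend $\psi'$ by the value $1$ at the other forbidden profiles.

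At an infeasible equilibrium of the extension, $p_v>0$ for all $v\in V'$, so every player uses $V'$ with positive probability. Condition each player's strategy on $V'$. For a given player, this multiplies the expected penalties of all strategies with action in $V'$ by one positive constant. We obtain an infeasible equilibrium of $-\psi'$, which is impossible. We may thus assume that the hypergraph is connected and that every $H_v$ is nonempty.

*Step 2. Pushing equilibria into the interior.* When all $p_v$ are positive, define the *view* of $v\in X_i$ by
$$q^v(x)=\mu(x_{-i})/p_v,\qquad x\in H_v .$$
The profile of views $q(\mu)$ lies in $Q=\prod_v\Delta(H_v)$. Let $Q^\circ$ and $\Delta^\circ$ be the subsets of $Q$ and $\Delta$ where all coordinates are positive. Every action shares a forbidden profile with an action of another player, so $q(\mu)\in Q^\circ$ if and only if $\mu\in\Delta^\circ$.

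Let $\varepsilon=(2n^2)^{-N}$, and read the players' indices modulo $N$. For $v\in X_i$, define
$$\theta_v(q)=\varepsilon+\sum_{x\in H_v}q^v(x)\,q^{x_{i+1}}(x),\qquad L_v(\mu)=p_v\,\theta_v(q(\mu)).$$
Thus $L_v(\mu)$ is the expected value, when $v$ is played, of the penalty
$$\phi_i^\mu(x)=\varepsilon+q^{x_{i+1}}(x)\in[\varepsilon,2],\qquad x\in H .$$

**Claim.** *If all $p_v$ are positive and every player uses only actions minimizing $L_v(\mu)$, then $\mu\in\Delta^\circ$.*

Let $\lambda_i=\min_{v\in X_i}L_v$, so that $\lambda_i=\sum_{v\in X_i}\mu(v)L_v\le2p$. Let $x$ be a most likely profile in $H$. Then $\mu(x)\ge p/n>0$ and $q^{x_j}(x)\ge1/n$ for all $j$. Hence
$$\lambda_i=L_{x_i}\ge\mu(x_{-i})/n .$$
Multiplying by $\mu(x_i)$ gives $2p\,\mu(x_i)\ge p/n^2$. So $\mu(x_i)\ge1/(2n^2)$ for all $i$, and the last display gives $\lambda_i>\varepsilon$. If some $v\in X_i$ had $\mu(v)=0$, then $q^{x'_{i+1}}(x')=0$ for all $x'\in H_v$. This would give $L_v=\varepsilon p_v<\lambda_i$, which is absurd. The claim follows.

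*Step 3. The interior equilibria have degree zero.* Let
$$E=\Big\{t\in\mathbb R^V\ \Big|\ \sum_{v\in X_i}t_v=0\text{ for all }i\Big\},$$
and let $P$ be the orthogonal projection onto $E$. We show that $PL:\Delta^\circ\to E$ has a compact zero set and degree zero.

Put $\delta=\delta(\varepsilon,2)$ and $\kappa=\varepsilon\delta/2$. With $j=i+1$, the penalty
$$\tilde\phi_i^\mu(x)=\varepsilon+\frac{\mu(x_{-j})}{\max(p_{x_j},\kappa)},\qquad x\in H,$$
has values in $[\varepsilon,2]$ and is continuous in $\mu$ on all of $\Delta$. Let $\tilde L(\mu)$ be its vector of expected values at $\mu$. The fixed points of $f(\mu)=\Pi(\mu-\tilde L(\mu))$ are the profiles $\mu$ that are equilibria of $-\tilde\phi^\mu$.

Deform $\tilde\phi^\mu$ linearly to the indicator of $H$. By (3), no fixed point along this homotopy has $p=\delta$. By Lemma 2, the compact set $Z$ of fixed points of $f$ with $p>\delta$ has index $1-\chi(S)=0$.

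By (3), all $p_v$ exceed $\kappa$ on $Z$, so $\tilde L=L$ near $Z$. By the claim, $Z\subset\Delta^\circ$. Hence $\mu-f(\mu)=PL(\mu)$ near $Z$. Conversely, a zero $\mu\in\Delta^\circ$ of $PL$ is an infeasible equilibrium of $-\phi^\mu$. By (3) it has $p>\delta$ and all $p_v>\kappa$, so it lies in $Z$. Thus $Z$ is the zero set of $PL$, and the degree is zero.

*Step 4. Cancelling them by a function of the views.* Logarithms of vectors are taken coordinatewise. Since the logarithm is increasing, $P\log L$ has the same zeros as $PL$, and elsewhere $\langle PL,P\log L\rangle>0$. So $P\log L$ also has degree zero.

Use the coordinates $t=P\log\mu$, which identify $\Delta^\circ$ with $E$. Let $\pi$ be the law of $x$ conditional on $H$. Then $\pi(x)$ is proportional to $\exp\sum_it_{x_i}$, and
$$q^v=\pi(\,\cdot\mid H_v),\qquad p_v=p\,\pi(H_v)/\mu(v).$$
Let $E_0$ be the space of $t\in E$ for which $\sum_it_{x_i}$ is constant on $H$. Let $E_1$ be its orthogonal complement in $E$, and write $t=t_0+t_1$. Both $\pi$ and $q$ depend only on $t_1$, so
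$$P\log L=g(t_1)-t,\qquad g(t_1):=P\big(\log[\pi(H_v)\,\theta_v(q)]\big)_{v\in V}.$$

Write $g=g_0+g_1$ with $g_0\in E_0$ and $g_1\in E_1$. The zero set of $t_1-g_1(t_1)$ is the projection of that of $t-g(t_1)$, so it is compact. The homotopy $(t_0-sg_0(t_1),\,t_1-g_1(t_1))$, $s\in[0,1]$, then shows that $t_1-g_1(t_1)$ has degree zero on $E_1$. In particular $E_1\ne\{0\}$, since the degree would otherwise be one. By (F3), applied to a large ball, there is a continuous compactly supported map $k:E_1\to E_1$ such that
$$t_1\ne g_1(t_1)+k(t_1)\qquad\text{for all }t_1\in E_1. \tag{4}$$

For $x,x'\in H_v$, the number $\log(q^v(x)/q^v(x'))$ equals the linear form $\sum_i(t_{x_i}-t_{x_i'})$. Since the hypergraph is connected, the common kernel of these forms is $E_0$. So $t_1$ is a linear function of them, and there is a continuous map $\tau:Q^\circ\to E_1$ with $\tau(q(\mu))=t_1$.

Choose a continuous function $\zeta$ with compact support in $Q^\circ$ that equals $1$ at $q(\mu)$ whenever $t_1\in\operatorname{supp}k$. Define
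$$h_v(q)=\exp\big(\zeta(q)\,k_v(\tau(q))\big)\ \text{ on }Q^\circ,\qquad h_v=1\ \text{ on }Q\setminus Q^\circ .$$
These functions are positive and continuous on $Q$. They have the following property.

$(\ast)$ *There is no $\mu\in\Delta$ at which all $p_v$ are positive and every player uses only actions minimizing $L_v(\mu)\,h_v(q(\mu))$.*

Indeed, if such a $\mu$ were outside $\Delta^\circ$, then all $h_v(q(\mu))=1$, contrary to the claim. If it were in $\Delta^\circ$, then $0=P\log(Lh)=g(t_1)+k(t_1)-t$, contrary to (4).

*Step 5. Messages.* A *walk* of length $l\ge0$ from $v$ is a sequence $\gamma=(v_0,x^0,\dots,v_l,x^l)$ in which $v_0=v$, $x^s\in H_{v_s}$, and $v_{s+1}$ is an action of $x^s$ other than $v_s$. Let $\Gamma_v$ be the set of walks from $v$ of length at most $|V|$. Put
$$q^\gamma=\prod_{s=0}^lq^{v_s}(x^s),\qquad R_v(q)=(q^\gamma)_{\gamma\in\Gamma_v}.$$

Fix $w\in V$. By connectedness, every pair $(v,x)$ with $x\in H_v$ ends some walk in $\Gamma_w$. If $q\notin Q^\circ$, some coordinate of $R_w(q)$ is therefore zero. If $q\in Q^\circ$, all coordinates are positive, and each $q^v(x)$ is a coordinate or a ratio of two. So $h_v$ is constant on the fibers of $R_w$. By compactness of $Q$ and Tietze's theorem, there are positive continuous functions $\hat h_{v,w}$ on $[0,1]^{\Gamma_w}$ with
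$$h_v=\hat h_{v,w}\circ R_w .$$

Let $1/\eta$ be a positive integer. A message is a map from $\bigcup_v\Gamma_v$ to $\{0,\eta,2\eta,\dots,1\}$. For a walk $\gamma$ of length $0$, put $D_\gamma=\mathbf 1[x=x^0]$. For a longer walk, put $D_\gamma=\mathbf 1[x=x^0]\,m_o(\gamma')$, where $o$ is the owner of $v_1$ and $\gamma'=(v_1,x^1,\dots,v_l,x^l)$. For $x\in H$ and $j=i+1$, define
$$\psi_i^\eta(x,m)=\big(\varepsilon+m_j(x_j,x)\big)\,\hat h_{x_i,x_j}\big(m_j|_{\Gamma_{x_j}}\big)+\eta\sum_{\gamma\in\Gamma_{x_i}}\big(m_i(\gamma)-D_\gamma\big)^2 . \tag{5}$$
Here $(x_j,x)$ is a walk of length $0$. For $x\in S$, put $\psi_i^\eta=0$. This is a penalty, and its positive values lie in an interval $[c,C]$ that does not depend on $\eta$.

Consider an infeasible equilibrium of $-\psi^\eta$. By (3), all $p_v$ are positive. Let $(v,m_i)$ be a strategy in use and let $\gamma\in\Gamma_v$ have length $l$. We show by induction on $l$ that
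$$|m_i(\gamma)-q^\gamma|\le(l+1)\eta. \tag{6}$$
Neither the first term of (5) nor $D_\gamma$ depends on $m_i$. Hence $m_i(\gamma)$ is a grid point nearest to the mean of $D_\gamma$, given that $v$ is played and a violation occurs. For $l=0$, this mean is $q^v(x^0)=q^\gamma$. For $l\ge1$, it is zero if $q^v(x^0)=0$, and then $q^\gamma=0$ as well. Otherwise $v_1$ is in use, and the mean is $q^v(x^0)$ times an average of reports $m_o(\gamma')$ that accompany $v_1$. By induction it is within $l\eta$ of $q^\gamma$. This proves (6).

*Step 6. Conclusion.* Suppose that $-\psi^\eta$ has an infeasible equilibrium for a sequence $\eta\to0$. By (6) and the uniform continuity of the $\hat h_{v,w}$, the least expected penalty of a strategy with action $v$ is
$$L_v(\mu)\,h_v(q(\mu))+o(1).$$
By (3), the $p_v$ are bounded away from zero, uniformly in $\eta$. A limit point $\mu$ of these equilibria therefore contradicts $(\ast)$. Hence $\psi^\eta$ is enforcing for all small $\eta$. ∎

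**Remark 1.** For a shared constraint, the two cases differ sharply at finite $\rho$. Under an enforcing penalty, all equilibria of $G_\rho$ have $p\le\delta$ once $\rho$ is large. By (2), the expected payments $\rho\psi_i$ are then $O(\rho^{-1/(N-1)})$. If $\chi(S)\ne1$, then in every game and for all large $\rho$, some equilibrium makes every player pay at least $c\delta\rho$.

**Remark 2.** Condition (1) forbids exempting a player whose constraint is violated, and this matters. If $x^*\in S$ and player $i$ were exempt whenever $x_i=x_i^*$, all equilibria of $-\psi$ would have zero penalties and would be feasible.

### 3.3 Penalties without messages do not suffice: a counterexample

Two players each have the actions $0,1,2,3$. The shared constraint allows $(0,0)$ and the pairs $(j,l)$ with $j\ne l$ and $j,l\ge1$. Then $K(S)$ is the disjoint union of a point and a hexagon. So $\chi(S)=1$, and the constraint is enforceable.

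We show that every penalty without messages has an infeasible equilibrium. Give nonnegative weights $s_j$ to the rows and $t_j$ to the columns. Call the total weighted penalty of an action its *load*. If all loads are at least $1$, with equality for actions of positive weight, then normalizing the weights gives an infeasible equilibrium.

After rescaling $s_j$ and $t_j$ for $j\ge1$, the loads are, for some positive coefficients,

| | action $j\ge1$ | action $0$ |
|---|---|---|
| rows | $t_j+\alpha_jt_0$ | $\sum_{j\ge1}\gamma_jt_j$ |
| columns | $s_j+\beta_js_0$ | $\sum_{j\ge1}\gamma_j's_j$ |

If $\sum\gamma_j\ge1$ and $\sum\gamma_j'\ge1$, take $s_0=t_0=0$ and all other weights equal to $1$. Otherwise we may assume by symmetry that $\sum\gamma_j'<1$, and we proceed as follows.

1. Let $l$ maximize $\alpha_l$. Put $t_0=1/\alpha_l$ and $t_j=1-\alpha_jt_0$ for $j\ge1$, so that $t_l=0$.
2. If row $0$ has load at least $1$, put $s_0=0$. Otherwise let $h$ maximize $\beta_h$ over $\{1,2,3\}\setminus\{l\}$, put $s_0=1/\beta_h$, and raise $t_h$ until row $0$ has load $1$.
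3. Put $s_j=\max(0,1-\beta_js_0)$ for $j\ge1$, and raise $s_l$ until column $0$ has load $1$.

All loads are now at least $1$. They can exceed $1$ only for column $l$, for row $h$ in the second case of item 2, and for row $0$ in the first case. Each of these has weight zero, as required.

### 3.4 Existence of a feasible solution

We return to accountable constraints, and $T$ is again a union of components of $S$. The *gain* of an action $v\in X_i$ at $\sigma$ is $\max_{m_i}u_i((v,m_i),\sigma_{-i})-u_i(\sigma)$.

**Lemma 3.** *Let $\sigma$ be a $\psi$-penalized solution with $p_T(\sigma)=0$, and let $B$ be the box of actions that it uses.*

*(i) No action in $B$ has a positive gain.*

*(ii) There is no action $b\notin B$ such that $B\cup\{b\}$ is a box of $T$, the gain of $b$ is positive, and all other actions outside $B$ have negative gains.*

*Proof.* Let $\sigma^r\to\sigma$ be the corresponding subsequence of equilibria. By (2), $\rho_rp_T(\sigma^r)\to0$, so the equilibrium payoffs tend to $u_i(\sigma)$. A strategy with action $v\in B$ has expected penalty at most $Cp_T(\sigma^r)/\mu^r(v)$. This tends to zero even after multiplication by $\rho_r$, which gives (i).

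Suppose that $b$ is as in (ii). Actions with a negative gain are not used by $\sigma^r$ for large $r$. So $\sigma^r$ uses only actions in $B\cup\{b\}$, and playing $b$ incurs no penalty. A strategy with action $b$ is then a profitable deviation for large $r$, a contradiction. ∎

We next construct a vector field that produces the situation excluded by (ii). Let $Y=[0,1]^2$, with center $y^0$, and let $F_B=\Delta_B\times Y$. For a field $\xi=((\xi_v)_{v\in V},\xi_Y)$ with values in $\mathbb R^V\times\mathbb R^2$, let $\xi^B$ be its orthogonal projection onto the directions of $F_B$. Thus $\xi^B=0$ means that $\xi_Y=0$ and that $\xi_v$ is constant on each $B_i$.

**Lemma 4.** *Suppose that every component of $S$ has Euler characteristic zero. Then there are a continuous field $\xi$ on $\Delta\times Y$ and finitely many triples $(B^k,b^k,z^k)$ such that:*

*(a) $B^k$ and $B^k\cup\{b^k\}$ are distinct boxes of $S$;*

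*(b) $\xi_Y(\mu,y)=y^0-y$ on $K(S)\times\partial Y$;*

*(c) for each box $B$ of $S$, the zeros of $\xi^B$ in $F_B$ are the points $z^k$ with $B^k=B$, and they lie in the relative interior of $F_B$;*

*(d) $\xi_v(z^k)$ is $0$ for $v\in B^k$, is $1$ for $v=b^k$, and is $-1$ otherwise.*

*Proof.* For boxes of $S$, put $e_{B'}(B)=\mathbf 1[B'\subseteq B]$. Each $\Delta_B$ has Euler characteristic one, so $\sum_{B'}(-1)^{\dim B'}e_{B'}=1$. Each component has as many boxes of even as of odd dimension. Pair them off, and join each pair by a path of boxes of $S$ in which each step adds or removes one action. Telescoping writes the constant $1$ as a sum of terms $s^k(e_{B^k}-e_{B^k\cup\{b^k\}})$, with $s^k=\pm1$ and (a) satisfied. That is,
$$\sum_{k:\ B^k\subseteq B,\ b^k\notin B}s^k=1\qquad\text{for every box }B\text{ of }S. \tag{7}$$

We define $\xi$ on the polytopes $F_B$ by induction on $\dim B$. We also require that $-\xi^{B^k}$ has local degree $s^k$ at $z^k$. Suppose that $\xi$ is defined on $F_{B'}$ for all $B'\subsetneq B$. Extend it continuously to $F_B$, respecting (b).

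The field $\xi^B$ has no zero on the relative boundary of $F_B$. On $\Delta_B\times\partial Y$ this follows from (b). A zero in $F_{B'}$ would be a zero of $\xi^{B'}$, hence a point $z^k$ with $B^k=B'$. But there (d) shows that $\xi_v$ is not constant on some $B_i$.

Consider the self-map $f(z)=\Pi(z+\xi(z))$ of $F_B$. Its interior fixed points have total index $\deg(-\xi^B)$. By (b)–(d), its boundary fixed points are the $z^k$ with $B^k\subsetneq B$ and $b^k\notin B$. Near such a point, the coordinates $\xi_v$ with $v\in B\setminus B^k$ are close to $-1$. So $f$ takes its values in $F_{B^k}$ there, and $z-f(z)=-\xi^{B^k}(z)$ for nearby $z\in F_{B^k}$. By (F2), its index is $s^k$. The total index is one, so (7) gives
$$\deg(-\xi^B)=\sum_{k:\ B^k=B}s^k .$$

Since $\dim F_B\ge2$, (F3) lets us redefine $\xi^B$ in the interior so that it has exactly one zero $z^k$, of the required sign, for each $k$ with $B^k=B$. The vectors prescribed in (d) are orthogonal to $F_B$. So Tietze's theorem lets us redefine the orthogonal part of $\xi$ in the interior to satisfy (d). This completes the induction, and a last extension defines $\xi$ on $\Delta\times Y$. ∎

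**Theorem 3.** *Let the constraints be accountable.*

*(i) If a component $T$ of $S$ has $\chi(T)\ne0$, then every game has, under every penalty $\psi$, a $\psi$-penalized solution with $p_T=0$.*

*(ii) If no such component exists, there is a game, with payoff-relevant messages, that has no feasible $\psi$-penalized solution for any $\psi$. This remains true if $\psi$ may use further messages that the utilities ignore.*

*Proof.* (i) By Lemma 2, $G_\rho$ has an equilibrium with $p_T<\delta$ for all large $\rho$. By (2), $p_T$ tends to zero along these equilibria.

(ii) Take $\xi$ from Lemma 4. Choose finite $\eta$-dense subsets of $\Delta(X_1)\times Y$ and of $\Delta\times Y$. Player 1 sends $(\beta,w^1)$ and player 2 sends $(w^0,w^2)$. Here $\beta\in\{0,1\}^2$, the point $w^0$ lies in the first grid, and $w^1,w^2$ lie in the second. Identify actions with vertices of the simplices, and regard $\Delta\times Y$ as $(\Delta(X_1)\times Y)\times\prod_{i\ge2}\Delta(X_i)$. The utilities are
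$$\begin{aligned}
u_1&=\xi_{x_1}(w^2)+\langle\beta,\xi_Y(w^2)\rangle-|w^1-(w^0,x_2,\dots,x_N)|^2,\\
u_2&=\xi_{x_2}(w^1)-|w^0-(x_1,\beta)|^2-|w^2-w^1|^2,\\
u_i&=\xi_{x_i}(w^1)\qquad(i\ge3).
\end{aligned}$$

Let $\sigma$ be a feasible solution for some penalty, and let $B$ be the box of actions it uses. Let $y$ be the mean of $\beta$, and put $z=(\mu,y)\in F_B$. Each term of $u_i$ involves only one of the choices of player $i$. By Lemma 3(i), each message in use is therefore optimal separately. So $w^0$, $w^1$ and $w^2$ are grid points nearest to the means of their targets. Hence the $w^1$ and $w^2$ in use are within $3\eta$ of $z$.

Let $\bar\xi_v$ and $\bar\xi_Y$ be the expected values of the coordinates of $\xi$ that appear in the utilities. They differ from those of $\xi(z)$ by $o(1)$ as $\eta\to0$, uniformly in $\sigma$. By Lemma 3(i), $\bar\xi_v$ is constant on each $B_i$, and $y$ maximizes $\langle\cdot,\bar\xi_Y\rangle$ on $Y$. The gain of $v\in X_i$ is $\bar\xi_v-\bar\xi_{v'}$ for any $v'\in B_i$.

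Suppose that such solutions exist for a sequence $\eta\to0$. Along a subsequence, $B$ is constant and $z\to z^*=(\mu^*,y^*)\in F_B$. Then $\xi_v(z^*)$ is constant on each $B_i$, and $y^*$ maximizes $\langle\cdot,\xi_Y(z^*)\rangle$ on $Y$. By (b), $y^*$ is interior, so $\xi^B(z^*)=0$. By (c), $z^*=z^k$ with $B^k=B$. By (d), the gain of $b^k$ tends to $1$, and the gains of the other actions outside $B$ tend to $-1$. This contradicts Lemma 3(ii). Every sufficiently small $\eta$ thus gives the required game. ∎

## 4 Example

Let the players be the vertices of an interference graph with at least one edge. Each chooses one of $k\ge1$ channels and must avoid the channels of her neighbors. These individual constraints are accountable, and in general they are not shared. The set $S$ consists of the proper colorings, and $K(S)$ is the graph homomorphism complex studied in [Koz08].

A box of $S$ amounts to a list of $k$ independent sets that cover all players. For a set $U$ of players, let $I(U)$ be the sum of $(-1)^{|J|}$ over the independent sets $J\subseteq U$. Inclusion–exclusion gives the known formula
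$$\chi(S)=\sum_U(-1)^{|U|}I(U)^k .$$

**Any graph.** Modulo $2$, the sum does not depend on $k$. For $k=1$ it is zero, because $S$ is empty. So $\chi(S)$ is even. By Theorem 1, every channel allocation game has a solution with interference, whatever the penalty and the number of channels.

**Two neighbors.** Here $\chi(S)=1+(-1)^k$, and $S$ is connected for $k\ge3$. By Theorem 3, a solution without interference is guaranteed in all games if and only if $k$ is even.

For $k=3$, a variant of Shapley's game [Sha64] gives a counterexample without messages. A player gets $1$ if her channel exceeds the other's by one modulo $3$, gets $-1$ if the channels coincide, and gets $0$ otherwise. Lemma 3(i) excludes the six open edges of the hexagon $K(S)$, and Lemma 3(ii) excludes its six vertices.

**A ring of five.** The nonzero terms come from the empty set, the five edges, the five paths on three vertices, and the whole ring. They give
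$$\chi(S)=1+5(-1)^k-5(-1)^k-1=0 .$$
For $k\le2$, $S$ is empty. For $k=3$, every proper coloring has exactly two neighbors in $S$ and no box has dimension two, so all components are cycles. For $k\ge4$, $S$ is connected: the players can be moved to a target coloring one at a time, after first moving any neighbor who holds the target channel. So for every $k$ there is a game in which no penalty gives a solution without interference.

**Capacity constraints.** By contrast, consider a nonempty shared constraint that stays satisfied when a player switches to a null action $0$, as in Divide-the-Dollar on a grid. In any box other than the null profile, add or remove $0$ for the first player with $B_i\ne\{0\}$. This pairs boxes of $S$ of opposite parity. Hence $\chi(S)=1$, and the constraint is enforceable.

## 5 Relation to other concepts

We compare the results with penalties that are common to all players, and with earlier uses of the index.

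### 5.1 Common penalties

The link with Nash bargaining in [RTE26] uses one penalty for all players. Such penalties face a stronger obstruction.

**Proposition 1.** *If a penalty with $\psi_1=\dots=\psi_N$ enforces a shared constraint, then $K(S)$ is contractible, whatever messages the penalty uses.*

*Proof.* Write $\psi$ for the common function, and let $f=\Pi(\sigma-\eta\nabla\psi(\sigma))$ with $\eta$ small. All fixed points of $f$ have $\psi=0$. Fix a small $\varepsilon>0$ and let $W=\{\psi\le\varepsilon\}$. By (F5) and compactness, $f$ lowers $\psi$ by at least a fixed positive amount on $\{\psi\ge\varepsilon\}$. So some iterate of $f$ maps $\Sigma$ into $W$. On $W$ this iterate is homotopic to the identity, and it factors through the convex set $\Sigma$. Hence $W$ is contractible. By (F4), $W$ deformation retracts onto $\{\psi=0\}$, which is homotopy equivalent to $K(S)$. ∎

In Section 3.3, $K(S)$ is disconnected. That constraint is enforceable, but only by a penalty that both uses messages and treats the players differently.

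### 5.2 Index and hyperstability

Demichelis and Ritzberger [DR03] showed that an asymptotically stable component of equilibria has index equal to its Euler characteristic. Theorem 1 and Theorem 3(i) combine this idea with Lemma 1, which makes the count independent of the penalty.

Govindan and Wilson [GW05] remove a component of index zero by duplicating strategies and perturbing payoffs, and [GLP24] prescribes the resulting equilibria. Hopf's theorem and the device of having one player report another's strategy are used there, and we borrow both. In those results the base game is fixed, and the duplicates depend on the size of the perturbation. In Theorem 3(ii), one finite game works for all penalties and all sequences $(\rho_r)$.

The results closest to Theorem 2 make an equilibrium of index one unique by adding inferior strategies [vSvS08, GLP23]. The payoffs of those strategies can be chosen freely. Here no action may be added, and (1) fixes the sign of every payoff of $-\psi$. In particular, a report can be rewarded only through profiles that are forbidden. Steps 2, 4 and 5 deal with this restriction.

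## 6 Future Works

For accountable constraints that are not shared, $\chi(S)=1$ is necessary for enforcement, and we have not found the exact condition. Constraints that are not accountable are outside our results. So are the nonlinear penalties on intervals allowed in [RTE26]. Our constructions give no useful bound on the number of messages. It would also be interesting to characterize the constraints that are enforceable without messages, and to decide whether the converse of Proposition 1 holds.

## Appendix

| Symbol | Meaning |
|---|---|
| $X_i$, $V$, $X$, $n$ | actions of player $i$, all actions, action profiles, number of profiles |
| $S$, $H$ | jointly feasible profiles, forbidden profiles |
| $\Sigma$, $\Delta$ | mixed strategy profiles, mixed action profiles |
| $p_T$, $p$ | probability of leaving $T$, violation probability |
| $K(T)$, $\chi(T)$ | mixed action profiles supported in $T$, their Euler characteristic |
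| $\Pi$ | Euclidean projection onto the polytope under consideration |

Table 1: Notations.

We use the following standard facts.

**(F1)** Let $w$ be a continuous vector field on a product of simplices. A profile $\sigma$ is a fixed point of $\Pi(\sigma+w(\sigma))$ if and only if each player uses only pure strategies that maximize her coordinates of $w(\sigma)$. When $w$ lists the expected payoffs of the pure strategies, the fixed points are the Nash equilibria. The index of a set of equilibria refers to this map.

**(F2)** [GD03] The fixed point index on compact polyhedra is local, additive and homotopy invariant. In the relative interior of a convex polytope, it is the Brouwer degree of $z-f(z)$. If $f$ takes its values in a subpolyhedron near the fixed points considered, restricting $f$ to that subpolyhedron preserves their index. The total index of a self-map is its Lefschetz number. This is $1$ on a convex polytope, and it is the Euler characteristic for a map homotopic to the identity.

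**(F3)** (Hopf; [Hir76, Chapter 5].) Let $D\subset\mathbb R^d$ be a convex body and let $g:\partial D\to\mathbb R^d\setminus\{0\}$ be continuous of degree $e$. If $d\ge1$ and $e=0$, then $g$ extends continuously to $D$ without zeros. If $d\ge2$, then for any distinct interior points and any signs with sum $e$, it extends with exactly these zeros and these local degrees.

**(F4)** [BCR98, Chapter 9] Let $\phi$ be a polynomial that is nonnegative on $\Sigma$. For all small $\varepsilon>0$, the set $\{\sigma\in\Sigma\mid\phi(\sigma)\le\varepsilon\}$ is homeomorphic to a compact polyhedron and deformation retracts onto $\{\phi=0\}$.

**(F5)** Let $\nabla\phi$ be $\Lambda$-Lipschitz on $\Sigma$, and let $f_\eta(\sigma)=\Pi(\sigma-\eta\nabla\phi(\sigma))$ with $0<\eta\le1/\Lambda$. The projection inequality and Taylor's formula give
$$\phi(f_\eta(\sigma))\le\phi(\sigma)-\frac{|f_\eta(\sigma)-\sigma|^2}{2\eta}.$$
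So $f_\eta$ preserves each sublevel set of $\phi$, and letting $\eta$ decrease to $0$ is a homotopy to the identity within that set.
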